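# Signature-Minimal General Modules for $\mathcal{ALC}$ and Its Extensions with Inverse Roles and Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

A general module for an ontology and a signature $\Sigma$ is an ontology that follows from the input and has the same consequences over $\Sigma$. Yang, Koopmann, Ma and Bidoit compute general modules for $\mathcal{ALC}$, with no guarantee on how many names outside $\Sigma$ remain. We compute general modules in which the number of such names is the least possible. This works for each of $\mathcal{ALC}$, $\mathcal{ALCI}$, $\mathcal{ALCQ}$ and $\mathcal{ALCQI}$, where modules and consequences are formulated in the logic of the input. An optimal set of names is found in double exponential time, and the module in triple exponential time. For $\mathcal{ALC}$, neither bound can be lowered by an exponential. The module is a uniform interpolant whenever one exists, so we also decide the existence of uniform interpolants in all four logics.

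## 1 Introduction

Ontologies written in description logics (DLs) often cover far more terms than a single application needs. A user who is interested in a signature $\Sigma$ would like to replace the ontology $\mathcal O$ by one that says the same about $\Sigma$. Every name outside $\Sigma$ that survives has to be understood, maintained and disclosed along with the result. We call these names *extra names*.

*Deductive modules* are subsets of $\mathcal O$ that keep its consequences over $\Sigma$ [Koopmann and Chen, 2020]. Since they retain whole axioms, they can contain many extra names.

*Uniform interpolants* contain none, but need not exist. For $\mathcal{ALC}$, their existence is 2ExpTime-complete and their worst-case size is triple exponential [Lutz and Wolter, 2011]. The survey of Jung et al. [2025] reports decidability for $\mathcal{EL}$ and $\mathcal{ALC}$. We know of no earlier decision procedure for $\mathcal{ALCI}$, $\mathcal{ALCQ}$ or $\mathcal{ALCQI}$.

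*General modules* may use both new axioms and extra names. They were first studied for lightweight DLs [Nikitina and Glimm, 2012]. The main theorem of Yang et al. [2023, Theorem 4] provides a general module $\mathit{gm}_\Sigma(\mathcal O)$ for every $\mathcal{ALC}$ ontology. Its size is at most exponential in that of the normalized input. The last step of the construction can bring forgotten names back, whether or not they are needed.

In this paper, we compute general modules with the minimum number of extra names. The gain can be arbitrarily large. We give ontologies for which one extra name suffices, while $\mathit{gm}_\Sigma$, every deductive module, and every uniform interpolant for a superset of $\Sigma$ keep all names. The price is size: any method with our guarantee has triple exponential output in the worst case, already for $\mathcal{ALC}$.

The central task is to decide, for $\Gamma\supseteq\Sigma$, whether some general module uses only names from $\Gamma$. We first capture the consequences over $\Gamma$ of bounded role depth by one concept (Section 3). We then give locally checkable certificates for the violation of a consequence over $\Sigma$ (Section 4). Combining the two, we show that if any depth suffices, then a double exponential depth does (Section 5).

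The closest earlier result is that of Lutz and Wolter [2011], which covers $\mathcal{ALC}$ with $\Gamma=\Sigma$. There it is enough to consider trees in which only the root violates a consequence. With two signatures, many nodes may violate deep consequences over $\Gamma$, and all these violations have to be made deeper at once. We achieve this with two assignments of types that are restarted in turn at distant nodes. Markers placed far apart have been used before for temporal cost functions [Colcombet et al., 2010] and for conservative extensions in the guarded two-variable fragment [Jung et al., 2017]. Our task also resembles modal separation of fixpoint formulas [Jung and Kołodziejski, 2025], where the separator is evaluated at one element rather than at all elements.

Our contributions are: 1) a method for computing general modules with the fewest extra names in four DLs, 2) a 2ExpTime procedure for the existence of a general module within a given signature, and hence of a uniform interpolant, 3) an unbounded gap to the earlier approaches in $\mathcal{ALC}$, and 4) matching lower bounds on complexity for $\mathcal{ALC}$ and $\mathcal{ALCQI}$, and on size for $\mathcal{ALC}$, derived from known results. We have not implemented the method. The appendix contains the proofs.

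## 2 Preliminaries

Fix $\mathcal L\in\{\mathcal{ALC},\mathcal{ALCI},\mathcal{ALCQ},\mathcal{ALCQI}\}$. A *role* is a role name or, if $\mathcal L$ has inverses ($\mathcal I$), the inverse $r^-$ of one. *Concepts* are given by
$$C::=\top\mid A\mid\neg C\mid C\sqcap C\mid({\geq}c\,R.C).$$
Here $c\geq1$ is written in binary, and $c=1$ unless $\mathcal L$ has counting ($\mathcal Q$). We write $\exists R.C$ for $({\geq}1\,R.C)$ and use $\bot,\sqcup,\forall$ as abbreviations. The semantics is standard. The *depth* of a concept is its nesting depth of restrictions.

An *ontology* $\mathcal O$ is a finite set of axioms $C\sqsubseteq D$, and $\|\mathcal O\|$ is its number of symbols. Satisfiability of concepts with respect to ontologies is in ExpTime [Tobies, 2001]. A *signature* is a finite set of concept and role names. A *$\Theta$-consequence* of $\mathcal O$ is an $\mathcal L$-concept $C$ over the signature $\Theta$ with $\mathcal O\models\top\sqsubseteq C$. Let $\exp_2(x)=2^{2^x}$ and $\exp_3(x)=2^{\exp_2(x)}$.

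**Definition 1 (General module).** An $\mathcal L$-ontology $\mathcal M$ is a *general module* for $\mathcal O$ and $\Sigma$ if $\mathcal O\models\mathcal M$ and every $\Sigma$-consequence of $\mathcal O$ is one of $\mathcal M$. It is

- *within $\Gamma$* if $\mathit{sig}(\mathcal M)\subseteq\Gamma$;
- a *uniform interpolant* if it is within $\Sigma$;
- a *deductive module* if $\mathcal M\subseteq\mathcal O$;
- *signature-minimal* if $|\mathit{sig}(\mathcal M)\setminus\Sigma|$ is least among all general modules for $\mathcal O$ and $\Sigma$.

**Example 1.** Let $\mathcal L=\mathcal{ALC}$ and $\Sigma=\{A,r\}$. For $m\geq1$, let $\mathcal O_m$ consist of
$$A\sqsubseteq\exists r.X_1,\qquad X_i\sqsubseteq\exists r.X_1\sqcap\dots\sqcap\exists r.X_m\ \ (i\leq m),\qquad X_i\sqcap X_j\sqsubseteq\bot\ \ (i<j\leq m).$$
We will see that $\mathcal O_1$ is a signature-minimal general module for every $\mathcal O_m$.

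If $\mathcal O$ is inconsistent, then $\{\top\sqsubseteq\bot\}$ is a general module without any names. Up to and including Theorem 1, we therefore fix a consistent $\mathcal O$ and signatures $\Sigma\subseteq\Gamma$. We put $n=\|\mathcal O\|+|\Gamma|$ and let $\Theta$ range over subsets of $\Gamma$.

A *tree* is rooted and may be infinite and infinitely branching. Each node is labelled with a set of concept names from $\Gamma$, and each edge with one $\Gamma$-role. We read trees as interpretations. A child reached by an $R$-edge is an *$R$-neighbour* of its parent. If $\mathcal L$ has inverses, the parent is also an $R^-$-neighbour of that child. We speak of $\Theta$-neighbours and $\Theta$-children when the role is over $\Theta$. The *ball* $B^\Theta_k(x)$ contains the nodes reachable from $x$ in at most $k$ steps to $\Theta$-neighbours.

If $\mathcal L$ has counting, we call every tree *ample*. Otherwise, a tree is ample if, for each $R$-neighbour $y$ of a node $x$, infinitely many $R$-neighbours of $x$ satisfy the same $\Gamma$-concepts as $y$.

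The *unravelling* of $\mathcal I$ at $d_0$ is the tree of paths $d_0R_1d_1\cdots R_jd_j$ along $\Gamma$-roles in which no step $dRe$ is followed by $eR^-d$. The $R$-neighbours of a path correspond bijectively to the $R$-successors of its last element, so both satisfy the same $\Gamma$-concepts. Without counting, we may first replace each element by infinitely many copies, and each edge by all edges between the copies. Thus we can always unravel into an ample tree.

## 3 Consequences of Bounded Depth

Let $\mathit{cl}$ consist of the subconcepts of $\mathcal O$ and the concept names in $\Gamma$. The *type* of an element is the set of concepts in $\mathit{cl}$ that it satisfies. Let $T$ be the set of types realized in models of $\mathcal O$. Write $t\to_Rt'$ if some model of $\mathcal O$ has an $R$-edge from an element of type $t$ to one of type $t'$. Both $T$ and $\to_R$ are computable in exponential time. Let $\mu$ be the sum of the numbers $c$ over all restrictions in $\mathit{cl}$. Then $|T|,\mu\leq2^n$.

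A type $t$ *$\Theta$-matches* a node if both have the same concept names from $\Theta$. Consider a family $(R_i,t_i)_{i\in I}$ of $\Theta$-roles and types. An index $i$ is a *witness* for $({\geq}c\,R.C)$ if $R_i=R$ and $C\in t_i$. The type $t$ *$\Theta$-fits* the family if

- $t\to_{R_i}t_i$ for all $i$, and
- each $({\geq}c\,R.C)\in\mathit{cl}$ with a $\Theta$-role $R$ belongs to $t$ iff it has at least $c$ witnesses.

**Definition 2 (Typing).** A *typing* of $B^\Theta_k(x)$ is a map $\tau$ from this ball to $T$ such that $\tau(y)$ $\Theta$-matches $y$ for every $y$, and $\tau(y)$ $\Theta$-fits the roles and types of the $\Theta$-neighbours of $y$ whenever $y$ has distance less than $k$ from $x$.

**Lemma 1.** *If $B^\Theta_k(x)$ has a typing, then $x$ satisfies all $\Theta$-consequences of $\mathcal O$ of depth at most $k$.*

**Example 2 (Example 1 cont'd).** Take $\mathcal O_1$ and $\Gamma=\Sigma$. Consider an $r$-path with $p\geq1$ edges in which only the root is labelled $A$. All balls of radius $p$ have typings. In the ball at the root, we put $X_1$ on all other nodes. In the remaining balls, we use the empty type. The ball of radius $p+1$ at the root has no typing.

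**Lemma 2.** *For $k\geq1$, one can compute in time $2^{k^2\exp_2(O(n))}$ a $\Theta$-consequence $F^\Theta_k$ of $\mathcal O$ of depth at most $k$ with the following property: if a node $x$ of an ample tree satisfies $F^\Theta_k$, then $B^\Theta_k(x)$ has a typing.*

By the two lemmas and unravelling, $\{\top\sqsubseteq F^\Gamma_k\}$ is the strongest ontology over $\Gamma$ of depth at most $k$ that follows from $\mathcal O$. It remains to find out whether some $k$ makes it a general module.

## 4 Refutations

We will rearrange trees whose root violates a $\Sigma$-consequence, and the violation has to survive. We therefore certify it locally.

The certificates use a finite set of *marks*, some of them *initial* and some *finished*, and a *test*. The test reads only the label, incoming role and mark of a node, and the roles and marks of its children. A *refutation* of a tree assigns marks to its nodes so that the root has an initial mark, every node passes the test, and all marks beyond some depth are finished.

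**Lemma 3.** *There are a set of marks, computable in time $\exp_2(O(n))$, and a test such that:*

*(a) An ample tree whose root violates a $\Sigma$-consequence of $\mathcal O$ has a refutation.*

*(b) If a finitely branching tree has a refutation, then its root violates a $\Sigma$-consequence of $\mathcal O$.*

*(c) A node that passes the test has a set of $2^{O(n)}$ children such that it still passes after deleting any set of the other children.*

*(d) For a node with $2^{O(n)}$ children, the test takes time $\exp_2(O(n))$.*

With counting, a mark lists pairs of types that a node and its parent cannot take. Sets of types play a similar role in the procedures for conservative extensions [Ghilardi et al., 2006; Lutz et al., 2007]. Without counting, a type may be excluded because of exclusions at the parent, so marks also carry an order that prevents circular reasons. This is in the spirit of Vardi's [1998] annotations for two-way automata.

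## 5 Computing General Modules via Runs

### 5.1 Runs with Cuts

We combine a refutation with two assignments of types, called *tracks* 0 and 1. At certain nodes, called *cuts*, one track is released from its constraints. A *phase* says whose turn it is.

A *state* is a tuple $(R,q,p,\hat t_0,t_0,\hat t_1,t_1)$. Here $R$ is the incoming $\Gamma$-role, or $\varepsilon$ for a root, $q$ is a mark, and $p\in\{0,1\}$ is the phase. The types $t_i$ and $\hat t_i$ are those of the node and of its parent on track $i$. A state is *initial* if $R=\varepsilon$ and $q$ is initial. It is *finished* if $q$ is.

**Definition 3 (Transition and run).** A *transition* consists of a state as above, a node label, a flag saying whether it is a cut, and a family of child states with roles other than $\varepsilon$, such that:

- **(R1)** The test of Lemma 3 is passed.
- **(R2)** The children have phase $1-p$ at a cut, and phase $p$ otherwise.
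- **(R3)** For each track $i$, except for $i=p$ at a cut:
  - $t_i$ $\Gamma$-matches the label;
  - every child has $t_i$ as its parent type on track $i$;
  - $t_i$ $\Gamma$-fits the roles and track-$i$ types of the children, together with $(R^-,\hat t_i)$ if $\mathcal L$ has inverses and $R\neq\varepsilon$.

A *run from $s$* is a tree with states and flags in which the root has state $s$, every edge carries the role in the state of its lower node, and every node forms a transition with its children.

**Example 3 (Example 2 cont'd).** Place two cuts on a long path. Track 0 carries $X_1$ down to the first cut, and track 1 down to the second. After that, both use the empty type, and the path may end. The cuts can be arbitrarily far apart.

Every transition can be reduced to one with $2^{O(n)}$ children. We keep the children given by Lemma 3(c) and, for each constrained track $i$, at most $\mu$ witnesses for the restrictions in $t_i$. Call transitions within this bound *small*.

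Let $h\leq\exp_2(O(n))$ be the number of states. For a set $V$ of states, let $\mathit{Pre}(V)$ contain the states that have a small non-cut transition with all children in $V$. Define $\mathit{Cut}(V)$ likewise with cut transitions. Let $\mathit{Reach}(V)$ be the least set $Y$ with $\mathit{Cut}(V)\cup\mathit{Pre}(Y)\subseteq Y$.

Let $W_0$ be the greatest set of finished states with $W_0\subseteq\mathit{Pre}(W_0)$, and put
$$W_{j+1}=W_j\cup\mathit{Pre}^h(\mathit{Reach}(W_j)),\qquad W=\bigcup_jW_j.$$
Intuitively, from a state in $W$ the refutation can be completed with cuts as far apart as we like.

**Theorem 1.** *Let $\mathcal O$ be consistent, $\Sigma\subseteq\Gamma$, and $K=2h+2$. The following are equivalent:*

1. *There is a general module for $\mathcal O$ and $\Sigma$ within $\Gamma$.*
2. *$\{\top\sqsubseteq F^\Gamma_K\}$ is a general module for $\mathcal O$ and $\Sigma$.*
3. *$W$ contains no initial state.*

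### 5.2 Constructing a Signature-Minimal Module

Applying Theorem 1 to all candidate signatures gives our main result.

**Theorem 2.** *Let $\mathcal L\in\{\mathcal{ALC},\mathcal{ALCI},\mathcal{ALCQ},\mathcal{ALCQI}\}$, let $\mathcal O$ be an $\mathcal L$-ontology, and let $\Sigma$ be a signature. Modules and consequences are taken in $\mathcal L$.*

1. *Given $\Gamma\supseteq\Sigma$, one can decide in time $\exp_2(O(\|\mathcal O\|+|\Gamma|))$ whether there is a general module for $\mathcal O$ and $\Sigma$ within $\Gamma$. If so, one can be computed in time $\exp_3(O(\|\mathcal O\|+|\Gamma|))$.*
2. *A signature-minimal general module for $\mathcal O$ and $\Sigma$ can be computed in time $\exp_3(O(\|\mathcal O\|+|\Sigma|))$, and its set of extra names in time $\exp_2(O(\|\mathcal O\|+|\Sigma|))$.*

The procedure finds every $\Gamma$ between $\Sigma$ and $\Sigma\cup\mathit{sig}(\mathcal O)$ that admits a general module. It can therefore also avoid a given set of confidential names whenever this is possible.

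## 6 Uniform Interpolants and Deductive Modules

**Uniform interpolants.** Taking $\Gamma=\Sigma$ extends the upper bounds of Lutz and Wolter [2011] to inverse roles and counting.

**Corollary 1.** *In $\mathcal{ALCI}$, $\mathcal{ALCQ}$ and $\mathcal{ALCQI}$, the existence of a uniform interpolant is decidable in 2ExpTime. If one exists, one can be computed in triple exponential time.*

**Comparison.** One might hope to minimize the extra names by enlarging $\Sigma$ until a uniform interpolant exists. This fails because the interpolant then has to preserve the consequences about the added names as well. Deductive modules and $\mathit{gm}_\Sigma$ can be equally far from the optimum.

**Proposition 1.** *In $\mathcal{ALC}$, for $\mathcal O_m$ and $\Sigma=\{A,r\}$, the ontology $\mathcal O_1$ is a signature-minimal general module. It has one extra name. Each of the following contains all of $X_1,\dots,X_m$:*

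1. *the module $\mathit{gm}_\Sigma(\mathcal O_m)$ of Yang et al. [2023];*
2. *every deductive module for $\mathcal O_m$ and $\Sigma$;*
3. *every uniform interpolant for $\mathcal O_m$ and any $\Sigma'\supseteq\Sigma$.*

## 7 Lower Bounds

We use two known results.

- Given ontologies $\mathcal P_1\subseteq\mathcal P_2$ and $\Sigma_0\subseteq\mathit{sig}(\mathcal P_1)$, it is 2ExpTime-hard to decide whether both have the same $\Sigma_0$-consequences. This holds in $\mathcal{ALC}$ [Ghilardi et al., 2006] and in $\mathcal{ALCQI}$ [Lutz et al., 2007].
- There are a signature and $\mathcal{ALC}$ ontologies of size polynomial in $m$ that have uniform interpolants, all of size at least triple exponential in $m$ [Lutz and Wolter, 2011, Theorem 21].

**Proposition 2.** *In $\mathcal{ALC}$ and in $\mathcal{ALCQI}$, the existence of a general module within a given $\Gamma\supseteq\Sigma$ is 2ExpTime-complete. In $\mathcal{ALC}$, signature-minimal general modules have triple exponential size in the worst case.*

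For $\mathcal{ALC}$, it is already 2ExpTime-hard to decide whether the minimum number of extra names is zero [Lutz and Wolter, 2011, Theorem 18]. We claim no lower bounds for $\mathcal{ALCI}$ and $\mathcal{ALCQ}$.

## 8 Conclusion

We showed that general modules with the fewest extra names can be computed for $\mathcal{ALC}$ and its extensions with inverse roles and counting. The method needs the same number of exponentials as uniform interpolation in $\mathcal{ALC}$. It enumerates types and does not replace the fast procedure of Yang et al. [2023] in practice. It would be interesting to use the criterion of Theorem 1 to remove individual names from the modules which that procedure returns.

## References

- T. Colcombet, D. Kuperberg, S. Lombardy. Regular temporal cost functions. *ICALP*, 2010.
- S. Ghilardi, C. Lutz, F. Wolter. Did I damage my ontology? A case for conservative extensions in description logic. *KR*, 2006.
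- J. C. Jung, J. Kołodziejski. The complexity of defining and separating fixpoint formulae in modal logic. arXiv:2509.24583, 2025.
- J. C. Jung, P. Koopmann, M. Knorr. Interpolation in knowledge representation. arXiv:2512.08833, 2025.
- J. C. Jung, C. Lutz, M. Martel, T. Schneider, F. Wolter. Conservative extensions in guarded and two-variable fragments. *ICALP*, 2017.
- P. Koopmann, J. Chen. Deductive module extraction for expressive description logics. *IJCAI*, 2020.
- C. Lutz, D. Walther, F. Wolter. Conservative extensions in expressive description logics. *IJCAI*, 2007.
- C. Lutz, F. Wolter. Foundations for uniform interpolation and forgetting in expressive description logics. *IJCAI*, 2011. arXiv:1104.2825.
- N. Nikitina, B. Glimm. Hitting the sweetspot: Economic rewriting of knowledge bases. *ISWC*, 2012.
- S. Tobies. *Complexity Results and Practical Algorithms for Logics in Knowledge Representation*. PhD thesis, RWTH Aachen, 2001.
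- M. Y. Vardi. Reasoning about the past with two-way automata. *ICALP*, 1998.
- H. Yang, P. Koopmann, Y. Ma, N. Bidoit. Efficient computation of general modules for $\mathcal{ALC}$ ontologies. *IJCAI*, 2023. Extended version: arXiv:2305.09503.

## A Proofs

### A.1 Proof of Lemma 1

Let $\tau$ be a typing of $B=B^\Theta_k(x)$. The case $k=0$ is immediate, since $\tau(x)$ is realized in a model of $\mathcal O$. Let $k\geq1$.

We extend $B$, with its $\Theta$-edges, to an interpretation $\mathcal J$ in which each element has an *intended type*. For $y\in B$, this is $\tau(y)$. The other elements come from unravellings, over $\mathit{sig}(\mathcal O)\cup\Gamma$, of models of $\mathcal O$, and their intended types are the types they have there.

- If $y$ has distance less than $k$ from $x$, take an unravelling with root type $\tau(y)$. Delete the subtrees at the $\Theta$-children of its root, and identify the root with $y$.
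- If $y$ has distance $k$, then it is an $R$-neighbour of a node $z$ at distance $k-1$, and $\tau(z)\to_R\tau(y)$. Take an unravelling whose root has type $\tau(z)$ and an $R$-child $y'$ of type $\tau(y)$. Attach the subtree at $y'$, identifying $y'$ with $y$.

Interpret concept names according to the intended types.

Consider an element $e$ and a role $R$. If $e\in B$ has distance less than $k$ and $R$ is a $\Theta$-role, then the $R$-neighbours of $e$ are those in $B$, and the fitting condition applies. In every other case, their intended types form the same family as at the original of $e$ in its unravelling. So a restriction $({\geq}c\,R.C)\in\mathit{cl}$ is in the intended type of $e$ iff at least $c$ of its $R$-neighbours have $C$ in theirs.

By induction on the concepts in $\mathit{cl}$, every element has its intended type. Hence $\mathcal J\models\mathcal O$. We changed neither the $\Theta$-labels in $B$ nor the $\Theta$-neighbours of nodes at distance less than $k$. Thus $x$ satisfies the same $\Theta$-concepts of depth at most $k$ in $\mathcal J$ and in the tree. ∎

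### A.2 Proof of Lemma 2

In this proof, roles, neighbours, labels, matching and fitting all refer to $\Theta$.

**Logics without counting.** The following concepts are finite unfoldings of the automaton of Lutz and Wolter [2011, Theorem 15], with inverse roles admitted. Let $E_0(t)$ be the conjunction of literals expressing that $t$ matches, and let
$$E_{j+1}(t)=E_0(t)\ \sqcap\ \mathop{\Large\sqcap}_{R}\forall R.\bigsqcup_{t\to_Rt'}E_j(t')\ \sqcap\mathop{\Large\sqcap}_{\exists R.C\in t}\exists R.\bigsqcup_{t\to_Rt',\ C\in t'}E_j(t').$$
Put $F^\Theta_k=\bigsqcup_{t\in T}E_k(t)$. This concept has size $2^{O(nk)}$. By induction on $j$, $E_{j+1}(t)$ implies $E_j(t)$, and every element of type $t$ in a model of $\mathcal O$ satisfies $E_j(t)$. So $F^\Theta_k$ is a consequence.

Suppose that $x$ satisfies $E_k(t)$ in an ample tree. Set $\tau(x)=t$. We proceed outwards so that a node $y$ at distance $i$ satisfies $E_{k-i}(\tau(y))$. Let $i<k$. At most one neighbour of $y$ already has a type, namely the one closer to $x$.

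For each $\exists R.C\in\tau(y)$, some $R$-neighbour satisfies $E_{k-i-1}(t')$ for a type with $\tau(y)\to_Rt'$ and $C\in t'$. By ampleness, infinitely many do. We can thus select distinct untyped neighbours for these restrictions and give them such types. Each remaining untyped neighbour receives a type supplied by the universal conjunct.

Now $\tau(y)\to_R\tau(z)$ holds for every $R$-neighbour $z$. For the neighbour closer to $x$, this is because $\to_{R^-}$ is the converse of $\to_R$. It follows that no $\exists R.C\in\mathit{cl}\setminus\tau(y)$ has a witness. Hence $\tau(y)$ fits.

**Logics with counting.** For a neighbour $y$ of $x$, define the *message* $\mathit{msg}_j(x,y)\subseteq T\times T$ as follows.

- $(t,t')\in\mathit{msg}_0(x,y)$ iff $t'$ matches $y$.
- $(t,t')\in\mathit{msg}_{j+1}(x,y)$ iff $t'$ matches $y$ and the neighbours $z\neq x$ of $y$ can be given types $t_z$ with $(t',t_z)\in\mathit{msg}_j(y,z)$ so that $t'$ fits the neighbours of $y$. Here $x$ has type $t$ if it is a neighbour of $y$.

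The branches behind different neighbours are disjoint, so choices made in them can be combined. By induction on the radius, we obtain:

$(\ast)$ $B^\Theta_k(x)$ has a typing iff some type $t$ matches $x$ and fits some choice of types $t_y$ for the neighbours $y$ with $(t,t_y)\in\mathit{msg}_{k-1}(x,y)$.

Group the neighbours whose types are to be chosen into classes, by role and message. We claim that the existence of a fitting choice depends only on the sizes of the classes, capped at $\mu+1$.

Given a choice that a type fits, reserve $c$ witnesses for each $({\geq}c\,R.C)$ in that type, and all witnesses for each restriction outside it. At most $\mu$ neighbours are reserved. A class with more than $\mu$ members has an unreserved member, and this member witnesses no restriction outside the type. The class can therefore be changed to any size above $\mu$: keep its reserved members, and give all others the type of that unreserved member. This proves the claim.

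Let the *profile* $P_j(y)$ record, for each role $R$ and each $M\subseteq T\times T$, the number of $R$-neighbours $z$ with $\mathit{msg}_j(y,z)=M$, capped at $\mu+2$. As in colour refinement, let the *history* $H_j(y)$ consist of the label of $y$ and $P_0(y),\dots,P_{j-1}(y)$. There are functions $f_j$, independent of the tree, such that
$$\mathit{msg}_j(x,y)=f_j(R,H_j(x),H_j(y))\quad\text{for every $R$-neighbour $y$ of $x$.}$$

This is clear for $j=0$. By the claim, $\mathit{msg}_{j+1}(x,y)$ is determined by $R$, the label of $y$, and the sizes of the classes without $x$, capped at $\mu+1$. Without inverses, these sizes can be read off $P_j(y)$. With inverses, we first subtract one from the entry for $R^-$ and $\mathit{msg}_j(y,x)=f_j(R^-,H_j(y),H_j(x))$. This defines $f_{j+1}$. If the subtraction is impossible, the arguments occur in no tree, and we set the value to $\emptyset$.

For every sequence $H$ of a label and $j$ profiles, we now define a concept $G_H$ of depth at most $j$ that holds at a node $y$ iff $H_j(y)=H$. For $j=0$, it is a conjunction of literals. The concept $G_{(H,P)}$ is the conjunction of $G_H$ with one statement for each $R$ and $M$. The statement says that the number of $R$-neighbours satisfying
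$$\bigsqcup\{G_{H'}\mid f_j(R,H,H')=M\}$$
is exactly $P(R,M)$, or at least $P(R,M)$ if this value is $\mu+2$. Correctness follows by induction on $j$.

By the claim, $H_k(x)$ determines whether the condition in $(\ast)$ holds. Let $F^\Theta_k$ be the disjunction of the $G_H$ for which it does. In every tree, $F^\Theta_k$ then holds at $x$ iff $B^\Theta_k(x)$ has a typing. In the unravelling of a model of $\mathcal O$, the original types form a typing of every ball. So $F^\Theta_k$ is a consequence.

There are $\exp_2(O(n))$ messages and $\exp_3(O(n))$ profiles. Each question about a fitting choice involves $\exp_2(O(n))$ neighbours and can be settled by enumeration in time $\exp_3(O(n))$. For a suitable $N=\exp_3(O(n))$, there are at most $N^{j+1}$ histories with $j$ profiles, and passing from $j$ to $j+1$ multiplies the size of the concepts by at most $N^{j+2}$. The total time is $N^{O(k^2)}$, as required. ∎

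### A.3 Proof of Lemma 3

We use the notation of A.2 with $\Theta=\Sigma$.

**Logics with counting.** A mark is a set $q\subseteq T\times T$. The initial mark is $T\times T$, and the finished mark is $\emptyset$.

An *escape* for $(t,t')$ at $y$ is a choice of types $t_z$ for the $\Sigma$-children $z$, with $(t',t_z)\notin q(z)$, such that $t'$ $\Sigma$-fits the $\Sigma$-neighbours of $y$. Here the parent has type $t$ if it is such a neighbour. A node $y$ passes the test if, for each $(t,t')\in q(y)$, either $t'$ does not $\Sigma$-match $y$ or there is no escape. There are $\exp_2(O(n))$ marks, and (d) follows by enumerating the choices.

*(a)* Let the violated consequence have depth at most $j$, where $j\geq1$. By Lemma 1, the ball $B^\Sigma_j$ at the root has no typing. Give the root the mark $T\times T$. Give each node $y$ of the ball with parent $x$ and depth $i\geq1$ the complement of $\mathit{msg}_{j-i}(x,y)$. Give all other nodes $\emptyset$. The root passes by $(\ast)$, and the other nodes pass by the definition of messages.

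*(b)* Choose $j\geq1$ so that all marks at depth $j$ are empty. Suppose that the ball $B^\Sigma_j$ at the root has a typing $\tau$. We claim that $(\tau(x),\tau(y))\notin q(y)$ for each node $y$ of the ball with parent $x$. This is trivial at depth $j$. At smaller depths it follows by upward induction, since $\tau$ provides an escape. Then $\tau$ also provides an escape at the root, which contradicts the test. So there is no typing. All trees are ample here, so by Lemma 2 the root violates the consequence $F^\Sigma_j$.

*(c)* Fix $(t,t')\in q(y)$ with $t'$ matching $y$. Call a $\Sigma$-child $z$ with role $R$ *harmless* if it can be given a type $t_z$ with $(t',t_z)\notin q(z)$ and $t'\to_Rt_z$ that witnesses no restriction in $\mathit{cl}\setminus t'$. If at most $\mu$ of the $\Sigma$-children are not harmless, keep all of these. Otherwise keep $\mu+1$ of them.

Suppose that an escape exists after some other children are deleted. Each remaining $\Sigma$-child that is not harmless witnesses a restriction outside $t'$, and these restrictions have at most $\mu$ witnesses in total. So we are in the first case, and all deleted $\Sigma$-children are harmless. The escape extends to them, which is a contradiction. Over all pairs, we keep at most $|T|^2(\mu+1)$ children.

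**Logics without counting.** A mark consists of an *upper set* $S^\uparrow\subseteq T$, an *own set* $S\subseteq T$, and a linear order on their disjoint union. It is initial if $S^\uparrow=\emptyset$ and $S=T$. It is finished if $S=\emptyset$. There are at most $4^{|T|}(2|T|)!\leq\exp_2(O(n))$ marks.

At a node $y$ with parent $x$, we read the ordered elements as pairs $(x,t)$ with $t\in S^\uparrow$ and $(y,t)$ with $t\in S$. For adjacent nodes $y,z$, we say that $(z,t')$ *precedes* $(y,t)$ if both occur, in this order, in the mark of the lower node.

The test at $y$ has two parts. First, the upper set of every child equals the own set $S(y)$ and is ordered as at $y$. Second, every $t\in S(y)$ has one of the following reasons, where $R$ is a $\Sigma$-role:

1. $t$ does not $\Sigma$-match $y$.
2. For some $R$-neighbour $z$, every $(z,t')$ with $t\to_Rt'$ precedes $(y,t)$.
3. For some $\exists R.C\in t$ and all $R$-neighbours $z$, every $(z,t')$ with $t\to_Rt'$ and $C\in t'$ precedes $(y,t)$.

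Only reason 2 can be lost by deleting children, and one child per type preserves it. This gives (c), and (d) is clear.

*(a)* By Lemmas 1 and 2, the root violates $F^\Sigma_j$ for some $j$. Let the *rank* of $(y,t)$ be the least $i$ such that $y$ violates $E_i(t)$, or $\infty$ if there is none. Let $S(y)$ contain the types whose rank at $y$ is at most $j-\mathit{depth}(y)$. This set is $T$ at the root and empty beyond depth $j$. Take a linear order on all these pairs that refines the order by rank, and let the marks be its restrictions.

Let $t\in S(y)$ have rank $i$. If $i=0$, reason 1 applies. Otherwise $y$ violates a universal or an existential conjunct of $E_i(t)$. The pairs $(z,t')$ required by reason 2 or 3, respectively, then have rank at most $i-1\leq j-\mathit{depth}(z)$. They are therefore present and precede $(y,t)$.

*(b)* Take the finitely many nodes up to a depth beyond which all own sets are empty. We merge their orders one node at a time, from the root downwards. The order at a new node and the order built so far share exactly the pairs of its parent, and they agree on these by the test. Two finite linear orders that agree on their intersection have a common linear extension. We thus obtain one linear order on all pairs $(y,t)$ with $t\in S(y)$ that extends every mark.

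Number the pairs $1,\dots,\ell$ in this order. We claim that $y$ violates $E_i(t)$ if $(y,t)$ has number $i$. By induction and since $E_{j+1}(t')$ implies $E_j(t')$, the node $z$ violates $E_{i-1}(t')$ for each preceding pair $(z,t')$. Each of the three reasons then falsifies a conjunct of $E_i(t)$ at $y$. The own set of the root is $T$, so the root violates the consequence $F^\Sigma_\ell$. ∎

### A.4 Proof of Theorem 1

The implication from 2 to 1 is trivial.

**From 3 to 2.** Suppose that 2 fails. Since $F^\Gamma_K$ is a consequence of $\mathcal O$, some model of $\top\sqsubseteq F^\Gamma_K$ has an element that violates a $\Sigma$-consequence of $\mathcal O$. Unravel it at this element into an ample tree. By Lemma 3(a), the tree has a refutation. By Lemma 2, each ball $B^\Gamma_K(v)$ has a typing $\tau_v$.

Divide the tree into *layers* of $h+1$ consecutive levels. The nodes of layer $j=0,1,\dots$ get phase $j\bmod2$, and the nodes on the last level of each layer are cuts.

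For a track $i$ and a node $y$, let $v$ be the nearest proper ancestor of $y$ that is a cut of phase $i$, or the root if there is none. On track $i$, give $y$ the type $\tau_v(y)$ and the parent type $\tau_v(\mathit{parent}(y))$. The latter is arbitrary at the root. If $y$ is not a cut of phase $i$, then its distance from $v$ is less than $K$, and its children use the same $v$. Hence (R3) holds, and we have a run from an initial state. Every node also forms a small transition with some of its children.

Let $V_0$ be the set of finished states, and let $V_{i+1}=V_0\cap\mathit{Pre}(V_i)$. This sequence decreases, so $V_h=W_0$. Choose a layer $j_0$ in which all states are finished. Its nodes that lie $i$ levels above the cuts have states in $V_i$. So its top nodes have states in $W_0$.

Now suppose that the top nodes of some layer have states in $W_j$. The cuts of the layer above it have states in $\mathit{Cut}(W_j)\subseteq\mathit{Reach}(W_j)$. The top nodes of that layer therefore have states in $\mathit{Pre}^h(\mathit{Reach}(W_j))\subseteq W_{j+1}$. By induction, the state of the root is in $W_{j_0}$, so 3 fails.

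**From 1 to 3.** We first prove the following.

*Claim.* Let $g\geq h$. Every $s\in W$ has a finitely branching run with finitely many unfinished states, with no cut at depth less than $g$, and in which any two cuts on a branch have distance greater than $g$.

We use induction on the least $j$ with $s\in W_j$. From $W_0$, there is a run without cuts that stays in $W_0$.

For the step, let $Y=\mathit{Reach}(W_j)$ and $s\in\mathit{Pre}^h(Y)$. Since $\mathit{Pre}(Y)\subseteq Y$, the sets $\mathit{Pre}^i(Y)$ decrease. There are $h$ states, so
$$\mathit{Pre}^h(Y)=\mathit{Pre}^g(Y).$$
We can therefore start from $s$ with $g$ levels of small non-cut transitions and arrive at states in $Y$. As $Y$ is a least fixpoint, each of these states starts a finite tree of small non-cut transitions whose unexpanded leaves lie in $\mathit{Cut}(W_j)$. Apply small cut transitions at those leaves, and attach the runs given by the induction hypothesis to their finitely many children. This proves the claim.

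Now suppose that $W$ contains an initial state. Let $\mathcal M$ be any ontology over $\Gamma$ with $\mathcal O\models\mathcal M$, and let $k$ bound the depth of its concepts. Apply the claim to the initial state with $g=\max(h,2k)$. The marks of the run form a refutation. By Lemma 3(b), the root violates a $\Sigma$-consequence of $\mathcal O$.

Consider a ball $B=B^\Gamma_k(x)$ in this tree. Let $v$ be its topmost node and $p$ the phase of $v$. A downward path from $v$ within $B$ has length at most $2k$, so it contains at most one cut. By (R2), every cut in $B$ has phase $p$. Thus (R3) holds for track $1-p$ at every node of $B$.

If $y$ has distance less than $k$ from $x$, then all its neighbours lie in $B$. If its parent is among them, (R3) at the parent ensures that the parent type stored at $y$ is correct. Track $1-p$ is therefore a typing of $B$.

By Lemma 1, the tree is a model of $\mathcal M$. So $\mathcal M$ is not a general module, and 1 fails. ∎

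### A.5 Proof of Theorem 2

We first test consistency and return $\{\top\sqsubseteq\bot\}$ if $\mathcal O$ is inconsistent.

*Part 1.* There are $\exp_2(O(n))$ states, and a small transition has $2^{O(n)}$ children. So there are $\exp_2(O(n))$ candidates for small transitions. By Lemma 3(d), all of them can be checked in time $\exp_2(O(n))$. Each fixpoint iteration, and the sequence $(W_j)$, stabilizes within $h$ rounds. Hence condition 3 of Theorem 1 is decidable in time $\exp_2(O(n))$. If it holds, we return $\{\top\sqsubseteq F^\Gamma_K\}$. Since $K\leq\exp_2(O(n))$, Lemma 2 bounds the time by $\exp_3(O(n))$.

*Part 2.* Names outside $\Sigma\cup\mathit{sig}(\mathcal O)$ are never needed. Given a general module $\mathcal M$, replace every such concept name, and every restriction on such a role, by $\bot$. An interpretation satisfies the result iff it satisfies $\mathcal M$ after these names are made empty. Making them empty affects neither $\mathcal O$ nor any $\Sigma$-concept. So the result is again a general module.

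It thus suffices to run the test of Part 1 on the at most $2^{\|\mathcal O\|}$ signatures between $\Sigma$ and $\Sigma\cup\mathit{sig}(\mathcal O)$. The largest one passes, since $\mathcal O$ is a general module for itself. We construct the module for a passing signature of least cardinality. ∎

### A.6 Proof of Proposition 1

Clearly $\mathcal O_m\models\mathcal O_1$. Given a model $\mathcal I$ of $\mathcal O_1$, replace each element $d$ by copies $(d,1),\dots,(d,m)$, which inherit $A$ and all $r$-edges. Interpret $X_i$ as $X_1^{\mathcal I}\times\{i\}$. This gives a model of $\mathcal O_m$ in which $(d,i)$ satisfies the same $\Sigma$-concepts as $d$. So $\mathcal O_1$ is a general module. Its minimality follows from item 3 with $\Sigma'=\Sigma$.

*Item 1.* The normalization of Yang et al. produces clauses $\neg A\sqcup\exists r.D_0$, $\neg D_0\sqcup X_1$ and $\neg X_1\sqcup\exists r.D_j$ for $j\leq m$. The definer $D_0$ stands for $X_1$, and $D_j$ stands for $X_j$. No role is forgotten. Resolution on $X_1$ yields $\neg D_0\sqcup\exists r.D_j$. This clause is kept because $D_0$ occurs under a restriction. It is not subsumed, since neither literal alone is entailed. Substituting the definers turns it into $X_1\sqsubseteq\exists r.X_j$.

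*Item 2.* A subset of $\mathcal O_m$ that entails $A\sqsubseteq\exists r.\exists r.\top$ contains an axiom $X_i\sqsubseteq\exists r.X_1\sqcap\dots\sqcap\exists r.X_m$.

*Item 3.* Let $\mathcal M$ be such an interpolant, of depth $k$, and let $Y$ be the set of names $X_i$ in it. Suppose that some $X_j$ is missing from $Y$. Let $Z$ be the conjunction of all $\neg X$ with $X\in Y$, and put $C_0=\top$ and $C_{i+1}=\exists r.(Z\sqcap C_i)$. Using $X_j$, we see that $\mathcal O_m\models A\sqsubseteq\exists r.C_i$ for all $i$. These axioms are over $\Sigma'$, so $\mathcal M$ entails them.

For $1\leq p\leq\infty$, let $\mathcal I_p$ have an element $a$ labelled $A$, an element $x_X$ labelled $X$ for each $X\in Y$, and an $r$-chain $z_1,z_2,\dots$ of $p$ unlabelled elements. Add $r$-edges from all elements to all $x_X$, and from $a$ and all $x_X$ to $z_1$.

Split each $z_l$ of $\mathcal I_\infty$ into one copy for each name $X_j\notin Y$, labelled with that name. This gives a model of $\mathcal O_m$ and preserves all concepts over $\mathit{sig}(\mathcal M)$. It remains a model if we add a new chain of $p<\infty$ unlabelled elements with edges to all $x_X$.

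Let $k<p<\infty$. On concepts over $\mathit{sig}(\mathcal M)$ of depth at most $k$, the elements $a$ and $x_X$ of $\mathcal I_p$ agree with their namesakes in this model. Consequently, each $z_l$ agrees with the $l$-th element of the new chain. Hence $\mathcal I_p\models\mathcal M$. But $a$ violates $\exists r.C_{p+1}$ in $\mathcal I_p$, which is a contradiction. ∎

### A.7 Proof of Proposition 2

If a uniform interpolant exists, then every signature-minimal general module is one. The statement on size thus follows from the cited result and Theorem 2.

For hardness, we adapt the reduction of Lutz and Wolter [2011, Section 4]. Let $\mathcal P_1\subseteq\mathcal P_2$ and $\Sigma_0\subseteq\mathit{sig}(\mathcal P_1)$, and let $\mathcal P_2$ be equivalent to $\{\top\sqsubseteq C\}$. With fresh names $A,A',B,u$, let $\mathcal O$ extend $\mathcal P_1$ by
$$\neg C\sqsubseteq A,\qquad\exists R.A\sqsubseteq A\ \text{ for all roles $R$ over }\mathit{sig}(\mathcal P_2),\qquad A\sqcap B\sqsubseteq A',\qquad A'\sqsubseteq\exists u.A'.$$
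Put $\Sigma=\Sigma_0\cup\{B,u\}$ and $\Gamma=\mathit{sig}(\mathcal P_1)\cup\{B,u\}$.

*Suppose that $\mathcal P_1$ and $\mathcal P_2$ have the same $\Sigma_0$-consequences.* We show that $\mathcal P_1$ is a general module for $\mathcal O$ and $\Sigma$. We may assume that $\mathcal P_1$, and hence $\mathcal P_2$, is consistent. Every model of $\mathcal P_2$ becomes a model of $\mathcal O$ when $A$ and $A'$ are made empty. It therefore suffices to show that $\mathcal P_1$ has all $\Sigma$-consequences of $\mathcal P_2$.

Unravel a model of $\mathcal P_1$ at any element into an ample tree, and apply Section 3 to $\mathcal P_2$. By assumption, every node satisfies $F^{\Sigma_0}_k$ for all $k$. So every ball $B^{\Sigma_0}_k(y)$ has a typing.

Deleting the $u$-edges splits the ball $B^\Sigma_k$ at the root into pieces. Each piece is contained in $B^{\Sigma_0}_k(y)$, where $y$ is its top node. Use these typings on the pieces, and adjust membership of $B$ to the labels. Since $B$ and $u$ do not occur in $\mathcal P_2$, this is a typing of $B^\Sigma_k$. As $k$ was arbitrary, Lemma 1 shows that the root satisfies all $\Sigma$-consequences of $\mathcal P_2$.

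*Suppose that the $\Sigma_0$-consequences differ.* Then some $\Sigma_0$-concept $D$ is unsatisfiable with respect to $\mathcal P_2$ but holds at an element $d$ of a model $\mathcal I$ of $\mathcal P_1$. In any model of $\mathcal O$, the elements outside $A$ satisfy $C$ and are closed under the roles over $\mathit{sig}(\mathcal P_2)$. If there are any, they form a model of $\mathcal P_2$. Thus $\mathcal O\models D\sqsubseteq A$, and $\mathcal O$ entails that every instance of $B\sqcap D$ starts $u$-paths of every finite length.

Let $\mathcal M$ be an ontology over $\Gamma$ of depth $k$ with $\mathcal O\models\mathcal M$, and let $p>2k$. Take $p+1$ disjoint copies of $\mathcal I$, join the copies $d_0,\dots,d_p$ of $d$ into a $u$-path, and let $B$ hold only at $d_0$. This interpretation violates a $\Sigma$-consequence of $\mathcal O$ at $d_0$. Every element has undirected distance greater than $k$ from $d_0$ or from $d_p$.

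- In the first case, making $B$ empty does not affect its $\Gamma$-concepts of depth at most $k$. The result is a model of $\mathcal O$ if $A$ holds everywhere and $A'$ nowhere.
- In the second case, continuing the path with infinitely many further copies does not affect them. The result is a model of $\mathcal O$ if $A$ holds everywhere and $A'$ on the path.

So the interpretation is a model of $\mathcal M$, and $\mathcal M$ is not a general module. The reduction is polynomial, and the upper bound is Theorem 2. ∎
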